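# World Models in Finer Pieces: Sharp Structural Certification for General Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is competent on goals isolating one transition reveals the probability $p$ of that transition through its choices. Lu et al. (2026) certify this probability with error $\mathcal O(1/n)+\mathcal O(\delta)$, where $\delta$ is the failure rate and each goal involves $n$ trials. We determine how accurate an $n$-trial certificate can be at a given $p$. Our algorithm uses goals of the same depth and meets their bound for all $p\in(0,1)$. For almost every $p$ and every $\eta>0$, its error is
$$\mathcal O(\delta/n)+\exp\!\big(-(\tfrac12-\eta)n^2\big).$$
Conversely, the constant $\frac12$ cannot be increased, and rational $p$ must be excluded. When $\ln(1/\delta)=o(n^2)$, we also find the exact leading constant of the optimal error, and the same algorithm attains it.

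## 1. Introduction

A general agent may understand a few transitions of its environment very well and the others hardly at all. An audit should therefore report, for each transition, how precisely the agent's behavior pins down the dynamics.

Richens et al. (2025) showed that bounded regret on deep temporal goals determines each transition probability up to $\mathcal O(1/\sqrt n)$. Lu et al. (2026) made this analysis local. Their Theorem 3.2 filters one transition at a time, using goals with $n$ trials and depth $2n+1$. For $\delta<\frac12$, it guarantees that a certified transition of probability $p$ satisfies
$$|\hat p-p|\le \frac{1}{2(n+1)(1-2\delta)}+\frac{\delta}{1-2\delta}\,p(1-p). \tag{1}$$
The second term does not decay with depth, and the first remains even for an optimal agent. In a partially observed setting, Goyal and Yadav (2026) recently proved a bound that amounts to $\mathcal O(\delta/n)+e^{-cn}$ for Bernoulli observations, with unspecified constants. This leaves the following question.

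*How accurately can $n$ trials certify a given transition?*

### 1.1 Contributions

*Resolution of $n$ trials.* For almost every $p$, differences of probabilities of $n$-trial events fill $[-\frac12,\frac12]$ to precision $e^{-(1/2+o(1))n^2}$ (Proposition 3.1). This is far below the probability of any single outcome sequence.

*Sharp structural certification.* One algorithm, with $\mathcal O(n^3)$ policy queries, satisfies (1) and turns this resolution into a certified error bound for every $\delta<1$ (Theorem 3.2).

*Fundamental limits.* Matching lower bounds hold in each individual environment (Theorem 3.3). They identify both the optimal exponent $n^2/2$ and the optimal constant of the $\delta/n$ term (Corollary 3.4).

Appendices A and B discuss earlier work. Appendices C–E contain the proofs.

## 2. Problem Formulation

### 2.1 Environment

**Assumption 2.1.** The environment $\mathcal M$ is a finite, stationary controlled Markov process with at least two actions. Every state can be reached from every other with positive probability.

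Fix an initial state $s_0$, a transition $(s,a,s')$ and an action $b\ne a$. Throughout,
$$p=P_{ss'}(a)\in(0,1),\qquad q=1-p,\qquad z=\ln(p/q),\qquad \sigma(\zeta)=1/(1+e^{-\zeta}).$$
"Almost every" refers to Lebesgue measure on $p$.

For $p'\in(0,1)$, define $\mathcal M_{p'}$ by setting $P_{ss'}(a)=p'$ and rescaling the other entries of that row. It has the same support as $\mathcal M$.

### 2.2 General Agents

We use the goal language of Richens et al. (2025). A goal is a disjunction of sequences of subgoals with operators Now, Next ($\bigcirc$) and Eventually ($\Diamond$). An Eventually subgoal is discharged the first time its condition holds. A deterministic goal-conditioned agent $\pi$ is *$\delta$-bounded* on $\psi$ if
$$P(\tau\models\psi\mid\pi,s_0)\ge(1-\delta)\max_{\pi'}P(\tau\models\psi\mid\pi',s_0).$$
We write $L=\ln\frac1{1-\delta}$.

A *trial* is a time step at which the agent plays $a$ in $s$. Its outcome is $1$ if the next state is $s'$, and $0$ otherwise. The *weight* $|w|$ of a binary word is its number of ones.

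**Definition 2.2 ($n$-trial probe).** Let $\chi_1=[S=s']$ and $\chi_0=[S\neq s']$. For an action $c$ and $w\in\{0,1\}^n$, put
$$\psi_{c,w}=\langle [A=c],\ \Diamond[S=s,A=a],\bigcirc\chi_{w_1},\ \dots,\ \Diamond[S=s,A=a],\bigcirc\chi_{w_n}\rangle .$$
For nonempty $U,V\subseteq\{0,1\}^n$, the *probe* $(U,V)$ is the goal $\bigvee_{w\in U}\psi_{a,w}\vee\bigvee_{w\in V}\psi_{b,w}$. The agent's first action is its *answer*.

A probe has depth $2n+1$. The goals of Lu et al. are the probes whose two sets are consecutive weight classes.

Let $u(x)$ and $v(x)$ be the probabilities of $U$ and $V$ under independent Bernoulli$(x)$ bits. Trial outcomes can be read from a Bernoulli$(p)$ sequence. So answering $a$ gives success probability at most $u(p)$, and answering $b$ gives at most $v(p)$.

Both values are attained by continuing with a *return policy*. This policy plays $a$ at $s$, and elsewhere plays an action that has a positive chance of reducing the graph distance to $s$. It depends only on the support of $\mathcal M$.

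The optimal value is therefore $\max\{u(p),v(p)\}$, so probes are $(s,a,s')$-specific goals in the sense of Lu et al. Define
$$\Phi(\zeta)=\ln\frac{u(\sigma(\zeta))}{v(\sigma(\zeta))}.$$
A $\delta$-bounded agent answers $a$ or $b$, and
$$\text{answer }a\ \Rightarrow\ \Phi(z)\ge -L,\qquad\quad \text{answer }b\ \Rightarrow\ \Phi(z)\le L. \tag{2}$$
Conversely, an answer obeying (2), followed by the return policy, is $\delta$-bounded.

Two quantities govern our bounds.

**Definition 2.3 (Resolution).** Let $\mathcal B_n$ be the set of polynomials
$$\sum_{w\in\{0,1\}^n}\phi(w)\,x^{|w|}(1-x)^{n-|w|},\qquad \phi:\{0,1\}^n\to\{-1,0,1\}.$$
The *resolution* of $n$ trials is $\omega_n(p)=\max_{|\tau|\le1/2}\min_{f\in\mathcal B_n}|f(p)-\tau|$.

**Definition 2.4 (Slope constant).** Let $H$ be binary entropy in nats, and let $\bar H(t)=H(\max\{t,\frac12\})$. Then $\kappa=\kappa(p)$ is the unique $t\in(0,1]$ with $\bar H(t)=t|z|$.

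We have $\bar H(t)>t|z|$ for $t<\kappa$, and $\bar H(t)<t|z|$ for $t>\kappa$. For example, $\kappa(\frac12)=1$, and $\kappa=\ln2/|z|$ when $\min\{p,q\}\le\frac15$.

## 3. Main Results

We begin with the resolution, which involves no agent.

**Proposition 3.1 (Resolution of $n$ trials).** For every $p\in(0,1)$,
$$\tfrac12\,3^{-n-1}e^{-n^2/2}\le\omega_n(p)\le\max\{p,q\}^n .$$
For almost every $p$,
$$\omega_n(p)\le\exp\!\big(-n^2/2+\mathcal O_p(n^{11/6}\ln n)\big).$$

The proof is in Appendix C. To use this resolution, we need probes that are sensitive to $p$. Call a probe *$d$-steep* if $\Phi'\ge d$ on $\mathbb R$, where $d\geq1$. Its *threshold* is the unique zero of $\Phi$. Let $\Theta_d$ be the finite set of thresholds of $d$-steep $n$-trial probes.

**Theorem 3.2 (Sharp structural certification).** Let $\mathcal M$ satisfy Assumption 2.1, let $\pi$ be deterministic, and let $\delta\in[0,1)$ and $n>1$. Algorithm 1 queries $\mathcal O(n^3)$ probes, and certifies $(s,a,s')$ whenever $\pi$ is $\delta$-bounded on them. It computes an estimate $\hat p$ and a radius $R$ from the answers alone.

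Every certified transition satisfies $|\hat p-p|\le R$, and $R$ obeys the following bounds.

**(a)** If $\delta<\frac12$, then $R$ is at most the right side of (1).

**(b)** Fix $\eta\in(0,\frac12)$ and $\delta_0<1$. For $n\ge n_0(p,\eta,\delta_0)$, all $\delta\le\delta_0$ and all integers $m\in[\eta n,n]$,
$$R\le(1+\eta)\,\frac{pq\,L}{\kappa\,m}+\omega_{n-m}(p).$$

**(c)** In particular, for almost every $p$, there is $C=C(p,\eta,\delta_0)$ such that for all large $n$ and all $\delta\le\delta_0$,
$$R\le C\,\frac{\delta}{n}+\exp\!\big(-(\tfrac12-\eta)n^2\big).$$
For every $p$, the same bound holds with last term $\max\{p,q\}^{\lfloor n/2\rfloor}$.

> **Algorithm 1: Sharp Structural Certification for $(s,a,s')$**
>
> **Input:** policy $\pi$, number of trials $n$, failure rate $\delta$, anchor $p$.
>
> 1. For each $d=1,\dots,n$:
>    - List $\Theta_d$ as $\theta_1<\dots<\theta_M$, and fix a $d$-steep probe for each threshold.
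>    - Assign answer $a$ to $\theta_0=-\infty$ and answer $b$ to $\theta_{M+1}=+\infty$.
>    - Bisect the index range, keeping answer $a$ at its left end and $b$ at its right end, until the ends are $i$ and $i+1$. Reject if any answer is neither $a$ nor $b$.
>    - Set $I_d=[\theta_i-L/d,\ \theta_{i+1}+L/d]$.
> 2. Set $I=\sigma\big(\bigcap_d I_d\big)$, and reject if $I$ is empty. Let $\hat p$ be its midpoint and $R$ half its length.
> 3. Certify if $p\in I$.

The proof is in Appendix D. The useful probes split their trials into two blocks. The first $m$ trials make $\Phi$ steep, which divides the effect of the failure rate by about $\kappa m$. The remaining $n-m$ trials position the threshold to within $\omega_{n-m}(p)$.

**Properties of the algorithm.** As in Lu et al., the anchor is used only for the certificate flag, and the flag tests conditions on first actions that are necessary for boundedness. If the agent is known to be $\delta$-bounded, no anchor is needed. Bisection does not require the answers to be monotone.

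Each probe is specified by $2(n+1)$ weight counts. However, listing $\Theta_d$ is an exhaustive search, so we claim efficiency only in the number of queries.

We now show that no other use of $n$-trial probes does asymptotically better.

**Theorem 3.3 (Limits of certification).** In each case below, there are a value $p'$ with $|p'-p|\ge2r$ and a single deterministic agent that is $\delta$-bounded on all $n$-trial probes in both $\mathcal M$ and $\mathcal M_{p'}$.

**(a)** For every $p$, $\eta\in(0,1)$ and $\delta_0<1$, all $n\geq n_0(p,\eta,\delta_0)$ and all $\delta\le\delta_0$, with $r=(1-\eta)\,pqL/(\kappa n)$.

**(b)** For almost every $p$, all large $n$ and $\delta=0$, with $r=\exp(-n^2/2-2n)$.

**(c)** For rational $p$ with denominator $D$, all $n$ and $\delta=0$, with $r=D^{-n}/(8n)$.

Call a procedure *valid* if it maps policies to intervals, and its interval contains $P_{ss'}(a)$ whenever the policy is $\delta$-bounded on all $n$-trial probes. Let $R_n^*(p,\delta)$ be the infimum, over valid procedures, of the largest radius returned for such a policy in $\mathcal M$.

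**Corollary 3.4 (Optimal radius).** For almost every $p$ and every sequence $\delta_n\le\delta_0<1$,
$$\ln\frac1{R_n^*(p,\delta_n)}=(1+o(1))\min\Big\{\ln\frac n{\delta_n},\ \frac{n^2}2\Big\}.$$
If also $\ln(1/\delta_n)=o(n^2)$, then
$$R_n^*(p,\delta_n)=(1+o(1))\,\frac{p(1-p)}{\kappa(p)\,n}\,\ln\frac1{1-\delta_n}.$$
The second formula holds for every $p$ if $\ln(1/\delta_n)=o(n)$. Algorithm 1 attains both formulas.

Both results are proved in Appendix E.

**Interpreting upper and lower bounds.** At $p=0.2$ and $\delta=0.1$, the bound (1) tends to $0.02$, whereas the optimal radius is asymptotically about $0.034/n$. At $\delta=0$, the number of certified digits grows quadratically in $n$ for almost every $p$, but only linearly for rational $p$.

Lu et al. interpret their Theorem 3.3 as showing that the $1/n$ term is tight. That theorem concerns agents that violate the regret bound, and we do not contradict it. Our results show that there is no corresponding floor for a fixed certified transition as $\delta\to0$.

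## 4. Conclusion and Discussion

**Two limits on accuracy.** Certified accuracy is limited by how sharply a probe responds to $p$, which gives $L/(\kappa n)$. It is also limited by the number of distinct probes, which gives $e^{-n^2/2}$. For almost every transition, these two limits determine the optimal rate.

**Scope.** The improvement asks more of the agent: it must be competent on $\mathcal O(n^3)$ adaptively chosen probes, where Lu et al. use $n$ fixed ones. Our asymptotic bounds are not uniform in $p$, and the $e^{-n^2/2}$ term dominates only when $\delta$ is comparably small. We do not treat $p\in\{0,1\}$, which Lu et al. handle separately.

**Future directions.** Our lower bounds cover all $n$-trial probes, but not every goal of depth $2n+1$. The pointwise rate for that larger class is not settled here. We also do not know whether the probes can be selected in polynomial time.

## A. Related Work

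**World models from behavior.** The idea of reading a transition probability from a choice between two branches is due to Richens et al. (2025). Cifuentes (2026) extends it to stochastic agents and partial observability. For deterministic agents with $\delta<\frac12$, he also obtains error $\mathcal O(\log n/n)$ using only two disjuncts. Nayebi (2026) treats average regret.

**Structural certification.** We take the local formulation and the anchored filter from Lu et al. (2026). Theorem 3.2(a) is their bound, and our proof of that part follows their calculation.

Goyal and Yadav (2026, Theorem 3.2) compare partially observed environments through log ratios of path probabilities. Under positivity and competence on all goals of horizon $n$, they bound the diameter of the compatible models by $2L+Ce^{-cn}$, measured at a horizon $\alpha n$. They also show that models within distance $2L$ can be confused. We therefore do not claim the order $\delta/n+e^{-cn}$ as new. Our contributions are the exponent $n^2/2$, the constant $\kappa(p)$, and their optimality.

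**Coins and polynomial approximation.** Probabilities of coin-tossing events, written in Bernstein form, underlie Bernoulli factories (Nacu and Peres, 2005). Güntürk and Li (2023) study uniform approximation with integer Bernstein coefficients. We need approximation at one point.

For fixed degree, small values of integer polynomials at almost every point are governed by the theorem of Sprindžuk (1969). Appendix C adapts the flag argument that Kleinbock and Margulis (1998) used to generalize that theorem. Their constants are exponential in the dimension, which is too costly here, so we prove the version we need. The discriminant estimate in Lemma C.1 is a classical device in this subject.

## B. Comparison of Guarantees

| Work | Error at fixed $p$ | Failure rate |
|---|---|---|
| Richens et al. (2025) | $\mathcal O(1/\sqrt n)$ | $\delta<1$ |
| Cifuentes (2026) | $\mathcal O(\log n/n)$ | $\delta<\frac12$ |
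| Lu et al. (2026) | $\mathcal O(1/n)+\mathcal O(\delta)$ | $\delta<\frac12$ |
| Goyal and Yadav (2026), Bernoulli case | $\mathcal O(\delta/n)+e^{-cn}$ | $\delta<1$ |
| This work, almost every $p$ | $\mathcal O(\delta/n)+e^{-(1/2-\eta)n^2}$, sharp | $\delta<1$ |

## C. Proof of Proposition 3.1

**Proof sketch.** There are about $e^{n^2/2}$ polynomials in $\mathcal B_n$. We show that, at almost every $p$, only $e^{o(n^2)}$ of them are smaller than about $e^{-n^2/2}$. Pigeonholing then gives one whose value has approximately that size. Products of such polynomials reach every intermediate scale, and a greedy sum reaches every target.

Put $c_k=\binom nk$ and $W=\sum_{k=0}^n\ln c_k$. Since $e^{nH(k/n)}/(n+1)\le c_k\le e^{nH(k/n)}$, and $H$ is concave with integral $\frac12$,
$$n^2/2-\mathcal O(n\ln n)\le W\le n^2/2. \tag{3}$$
The members of $\mathcal B_n$ are the polynomials $\sum_k a_kx^k(1-x)^{n-k}$ with integers $|a_k|\le c_k$. Hence
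$$|\mathcal B_n|\le3^{n+1}e^{n^2/2}. \tag{4}$$
Definition 2.3 also gives $\mathcal B_n=-\mathcal B_n\subseteq\mathcal B_{n+1}$ and $\mathcal B_n\mathcal B_m\subseteq\mathcal B_{n+m}$.

Covering $[-\frac12,\frac12]$ requires $2\omega_n|\mathcal B_n|\ge1$. Adding words to an event one at a time gives $\omega_n\le\max\{p,q\}^n$. This proves the first assertion of the proposition. The rest of this appendix proves the second.

### C.1 Integer polynomials on short intervals

The Mahler measure of a polynomial with leading coefficient $c$ and roots $\alpha_j$ is $M(f)=|c|\prod_j\max\{1,|\alpha_j|\}$. For nonzero $f\in\mathbb Z[x]$, put $\operatorname{sz}(f)=\deg f+\ln M(f)$. This quantity is nonnegative and additive over products.

**Lemma C.1.** For each integer $T\ge1$ there is a set $X_T$ of measure at most $e^{-T}$ with the following property. If an interval $J$ has length at least $e^{-T^2}$ and is not contained in $X_T$, then every nonzero $f\in\mathbb Z[x]$ satisfies
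$$\max_J\ln|f|\ge-19\,T\operatorname{sz}(f).$$

*Proof.* If $\operatorname{sz}(f)\le k$, the coefficients of $f$ are at most $e^k$ in absolute value. So all such polynomials together have at most $k(3e^k)^{k+1}\le e^{5k^2}$ roots. Let $X_T$ be the set of reals within $e^{-7kT}$ of one of these roots, for some integer $1\le k\le T$. Its measure is at most $\sum_{k\geq1}2e^{-2kT}\le e^{-T}$.

Choose $x\in J\setminus X_T$, and put $t(\alpha)=\min\{T^2,\ln^+(1/|x-\alpha|)\}$. We claim that
$$\sum_{f(\alpha)=0}t(\alpha)\le16\,T\operatorname{sz}(f), \tag{5}$$
where roots are counted with multiplicity.

By additivity, assume that $f$ is irreducible of degree $d\ge1$. Write $D=\operatorname{sz}(f)$, and order the roots so that $t_j=t(\alpha_j)$ is nonincreasing. For $i<j$,
$$|\alpha_i-\alpha_j|\le2e^{-t_j}\max\{1,|\alpha_i|\}\max\{1,|\alpha_j|\}.$$
Indeed, if $t_j>0$ then both roots are within $e^{-t_j}$ of $x$, and otherwise this is the triangle inequality. The discriminant is a nonzero integer, so
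$$\sum_j(j-1)t_j\le\tbinom d2\ln2+(d-1)\ln M(f)\le D^2.$$
Splitting at $m=\lceil D/T\rceil$ gives
$$\sum_{j\ge2}t_j\le(m-1)T^2+D^2/m\le2DT.$$
If $D\ge T$, then $t_1\le T^2\le DT$. Otherwise $x\notin X_T$ gives $t_1\le7\lceil D\rceil T\le14DT$. This proves (5).

For any $\alpha\in\mathbb C$, the mean of $\ln|y-\alpha|$ over $y\in J$ is at least $\ln\max\{|J|,|x-\alpha|\}-3$. If $|x-\alpha|\ge2|J|$, this follows from $|y-\alpha|\ge|x-\alpha|/2$. Otherwise it follows because the mean is always at least $\ln(|J|/2)-1$.

Thus each root contributes at least $-t(\alpha)-3$ to the mean of $\ln|f|$. The leading coefficient contributes a nonnegative amount, and (5) finishes the proof. ∎

### C.2 Few polynomials are very small

In this subsection $n$ is large, and
$$T=\lceil n^{2/3}\rceil,\qquad B=58nT,\qquad G=13n^{2/3}\ln n .$$
Let $\Lambda$ be the lattice of integer polynomials of degree at most $n$. The polynomials $x^k(1-x)^{n-k}$ form a basis of $\Lambda$, since the change of basis is unitriangular.

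For a real polynomial $f$ with coefficients $a_k$ in this basis, and for $x\in[0,1]$, define the Euclidean norms
$$\|f\|^2=\sum_k(a_k/c_k)^2,\qquad \|f\|_x^2=\|f\|^2+e^{2W}f(x)^2 .$$
For complex $y$,
$$|f(y)|\le\|f\|\,(|y|+|1-y|)^n. \tag{6}$$

A *subspace* will mean a real subspace $\Gamma$ spanned by vectors of $\Lambda$. Let $h(\Gamma)$ be the covolume of $\Gamma\cap\Lambda$ for $\|\cdot\|$. Let $\ell_\Gamma(x)$ be the logarithm of its covolume for $\|\cdot\|_x$, with $\ell_{\{0\}}=0$.

If $e_1,\dots,e_r$ is a $\|\cdot\|$-orthonormal basis of $\Gamma$, the formula for the determinant of a rank-one update gives
$$\ell_\Gamma(x)=\ln h(\Gamma)+\tfrac12\ln F_\Gamma(x),\qquad F_\Gamma(x)=1+e^{2W}\sum_ie_i(x)^2 . \tag{7}$$

We use two standard lattice facts. Minkowski's theorem gives a nonzero $f\in\Gamma\cap\Lambda$ with $\|f\|\le\sqrt r\,h(\Gamma)^{1/r}$. Covolumes are also submodular (Stuhler, 1976; Grayson, 1984):
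$$\ell_{\Gamma\cap\Gamma'}(x)+\ell_{\Gamma+\Gamma'}(x)\le\ell_\Gamma(x)+\ell_{\Gamma'}(x). \tag{8}$$

**Lemma C.2.** Let $\Gamma\ne\{0\}$, and let $J\subseteq[0,1]$ be a closed interval.

(i) If $|J|=2^{-T^2}$ and $J\not\subseteq X_T$, then $\max_J\ell_\Gamma\ge-B$.

(ii) If $|J|\le2^{-T^2}$, then $\ell_\Gamma(x)\ge\max_J\ell_\Gamma-G$ for all $x\in J$ outside a set of measure at most $n^{-3}|J|$.

*Proof.* (i) If $h(\Gamma)\ge1$, then $\ell_\Gamma\ge0$. Otherwise choose a nonzero $f\in\Gamma\cap\Lambda$ with $\|f\|\le\sqrt{n+1}$. Since $M(f)$ is at most the maximum of $|f|$ on the unit circle, (6) gives $\operatorname{sz}(f)\le3n$.

A basis matrix of $\Gamma\cap\Lambda$ has a nonzero integer maximal minor, so Cauchy–Binet gives $h(\Gamma)\ge e^{-W}$. Cauchy–Schwarz gives $\sum_ie_i(x)^2\ge f(x)^2/(n+1)$. By (7),
$$\ell_\Gamma(x)\ge\ln|f(x)|-\tfrac12\ln(n+1).$$
Now apply Lemma C.1.

(ii) Let $x_0$ be the midpoint of $J$, and put $\rho=2^{-T^2/2}$. The polynomial $F_\Gamma$ has degree at most $2n$, and $F_\Gamma(x_0)\ge1$. By (3) and (6), on the circle $|y-x_0|=1$,
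$$|F_\Gamma(y)|\le1+(n+1)9^ne^{n^2}\le e^{2n^2}.$$
Jensen's formula shows that the number $K$ of zeros within $\rho$ of $x_0$ satisfies $K\ln(1/\rho)\le2n^2$. Hence $K\le6n^{2/3}$.

Remove the points of $J$ within $n^{-4}|J|$ of these $K$ zeros. The removed measure is at most $2Kn^{-4}|J|\le n^{-3}|J|$.

Take a remaining point $x$ and any $y\in J$. The ratio $|y-\alpha|/|x-\alpha|$ is at most $1+n^4$ for each of these $K$ zeros $\alpha$. For every other zero it is at most $1+2\rho$, because $|J|\le\rho^2$. Therefore
$$\ell_\Gamma(y)-\ell_\Gamma(x)\le\tfrac12\big(K\ln(1+n^4)+4n\rho\big)\le G.\qquad∎$$

**Lemma C.3.** For all $x\in[0,1]$ outside a set of measure at most $e^{-T}+2(n+1)n^{-3}$, every subspace satisfies
$$\ell_\Gamma(x)\ge-B-(n+2)G .$$

*Proof.* Ignore dyadic rationals. Divide $[0,1]$ into dyadic intervals of length $2^{-T^2}$. Discard those contained in $X_T$, and fix a remaining interval $J_0$. For a dyadic $J\subsetneq J_0$, let $J^+$ be its parent, and set $J_0^+=J_0$.

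*Stopping intervals.* We construct a tree of pairs $(J,\mathcal F)$, where $\mathcal F$ is a chain of nonzero subspaces. A subspace is *available* for $\mathcal F$ if it is nonzero, is not in $\mathcal F$, and is comparable under inclusion with every member of $\mathcal F$. We maintain the invariant
$$\max_{J^+}\ell_\Gamma\ge-B\quad\text{for every }\Gamma\text{ available for }\mathcal F. \tag{9}$$
The root is $(J_0,\emptyset)$. It satisfies (9) by Lemma C.2(i).

Given $(J,\mathcal F)$, consider the maximal dyadic intervals $J'\subseteq J$ on which some available $\Gamma$ has $\max_{J'}\ell_\Gamma<-B$. We allow $J'=J$. For each such interval choose one such $\Gamma$, and make $(J',\mathcal F\cup\{\Gamma\})$ a child.

Every subspace available for $\mathcal F$ has maximum at least $-B$ on $J'^+$. This follows from maximality if $J'\ne J$, and from (9) if $J'=J$. In particular, the child satisfies (9).

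Apply Lemma C.2(ii) to the chosen $\Gamma$ on $J'^+$. After discarding measure at most $2n^{-3}|J'|$, we have
$$-B-G\le\ell_\Gamma<-B\quad\text{on }J'. \tag{10}$$
The intervals in one generation have disjoint interiors. There are at most $n+1$ generations after the root, because each one lengthens the chain. So we discard at most $2(n+1)n^{-3}|J_0|$ in total.

*The final chain.* For a surviving point $x$, follow the nodes containing $x$ to the last one. Let its chain be $\Gamma_1\subset\dots\subset\Gamma_m$. Each member satisfies (10) at $x$.

Every available subspace has $\ell_\Gamma(x)\ge-B$. Otherwise continuity would produce a further child containing $x$. Thus every subspace comparable with the whole chain has $\ell_\Gamma(x)\ge-B-G$.

Put $\Gamma_0=\{0\}$, and let $\Gamma_{m+1}$ be the whole space. For an arbitrary subspace $\Gamma$, let $\Delta_i=\Gamma\cap\Gamma_i$. Apply (8) to $\Delta_{i+1}$ and $\Gamma_i$, whose intersection is $\Delta_i$, and sum over $i$:
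$$\ell_\Gamma(x)=\sum_{i=0}^m\big(\ell_{\Delta_{i+1}}(x)-\ell_{\Delta_i}(x)\big)\ge\sum_{i=0}^m\big(\ell_{\Delta_{i+1}+\Gamma_i}(x)-\ell_{\Gamma_i}(x)\big).$$
The subspace $\Delta_{i+1}+\Gamma_i$ lies between $\Gamma_i$ and $\Gamma_{i+1}$, so it is comparable with the whole chain. The term $i=0$ is therefore at least $-B-G$. Each other term is at least $-G$, by (10). Since $m\le n+1$, the lemma follows. ∎

**Lemma C.4.** For almost every $p$ and all large $n$, some $f_n\in\mathcal B_n$ satisfies
$$n^2/2-\mathcal O(n^{5/3}\ln n)\le-\ln|f_n(p)|\le n^2/2 .$$

*Proof.* The exceptional measures in Lemma C.3 are summable over $n$. By Borel–Cantelli, its conclusion holds at almost every $p$ for all large $n$.

Let $\mathcal Z=\{f\in\mathcal B_n:|f(p)|\le e^{-W}\}$. Its members have $\|f\|_p\le\rho:=\sqrt{n+2}$. Suppose that they span a subspace $\Gamma$ of dimension $r\ge1$.

The lattice $\Gamma\cap\Lambda$ contains $r$ independent vectors of norm at most $\rho$, so its covering radius is at most $r\rho/2$. The Voronoi cells centered at members of $\mathcal Z$ therefore lie in a ball of radius $\rho(1+r/2)$. Comparing volumes gives
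$$|\mathcal Z|\,e^{\ell_\Gamma(p)}\le\big(\rho(r+2)\big)^r.$$
Lemma C.3 now yields $|\mathcal Z|\le e^E$, where $E=Cn^{5/3}\ln n$ for an absolute constant $C$. This is also true if $\mathcal Z=\{0\}$.

There are at least $e^W$ polynomials with integer coefficients $0\le a_k\le c_k$, and their values at $p$ lie in $[0,1]$. Put $\epsilon=4e^{E-W}$, and cover $[0,1]$ by at most $2/\epsilon$ intervals of length $\epsilon$. One interval contains the values of at least $2e^E$ of these polynomials.

Subtract one of these polynomials from each of them. This gives at least $2e^E$ distinct members of $\mathcal B_n$ with $|f(p)|\le\epsilon$. At least one lies outside $\mathcal Z$, and (3) completes the proof. ∎

### C.3 Reaching every target

Fix a $p$ for which Lemma C.4 holds. Constants may now depend on $p$.

**Lemma C.5.** There is $C$ such that the following holds for all large $n$. For every $0\le y\le Y_n:=n^2/2-Cn^{11/6}\ln n$, some $f\in\mathcal B_n$ satisfies
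$$pe^{-y}\le f(p)\le e^{-y}.$$

*Proof.* Let $\nu(y)$ be the least $k$ for which $\mathcal B_k$ contains such a polynomial. Taking powers of $x$ shows that $\nu(y)\le y/\ln(1/p)+1$.

For large $y$, take $k=\lfloor\sqrt{2y}\rfloor$. Lemma C.4 gives $|f_k(p)|=e^{-(y-y')}$ with $0\le y'=\mathcal O(y^{5/6}\ln y)$. Multiplying by $\pm f_k$ shows that
$$\nu(y)\le\sqrt{2y}+\nu(y').$$
Since $y'\le y/4$ for large $y$, iteration gives $\nu(y)=\mathcal O(1+\sqrt y)$. Substituting this bound for $\nu(y')$ gives
$$\nu(y)\le\sqrt{2y}+\mathcal O(y^{5/12}\ln y).$$
If $C$ is large enough, then $\nu(y)\le n$ for all $y\le Y_n$. ∎

*Proof of the last assertion of Proposition 3.1.* By symmetry, let $\tau\in[0,\frac12]$. Put
$$K=\lceil n^2/p\rceil,\qquad i=\lceil\log_2K\rceil,\qquad n'=n-2i.$$
Reserve $K$ prefixes of length $2i$ and weight $i$. This is possible because $\binom{2i}i\ge2^i$. Each has probability $\beta=(pq)^i$, and their total probability is at most $2^{-i}\le\frac12$.

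Words of length $n$ with an unreserved prefix have total probability at least $\frac12$. For large $n$, each has probability at most $\max\{p,q\}^n\le\beta$. Adding them one at a time gives an event $E_0$ with
$$\tau-P(E_0)=\beta r_0,\qquad 0\le r_0\le1.$$

For $j=1,\dots,K$, choose $g_j\in\mathcal B_{n'}$ as follows. If $r_{j-1}\ge e^{-Y_{n'}}$, use Lemma C.5 to obtain $pr_{j-1}\le g_j(p)\le r_{j-1}$. Otherwise take $g_j=0$. Put $r_j=r_{j-1}-g_j(p)$. Since $(1-p)^K\le e^{-n^2}$, we have $0\le r_K\le e^{-Y_{n'}}$.

Define $\phi$ to be the indicator of $E_0$ on words with an unreserved prefix. After the $j$-th reserved prefix, let $\phi$ be a $\{-1,0,1\}$-valued function representing $g_j$. The resulting $f\in\mathcal B_n$ satisfies
$$|f(p)-\tau|=\beta r_K\le e^{-Y_{n'}}.$$
As $n'=n-\mathcal O(\ln n)$, this is the required bound. ∎

## D. Proof of Theorem 3.2

We first show that steep thresholds are dense near $z$.

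**Lemma D.1.** Fix $p$, $\eta\in(0,\frac12)$, $0<\kappa'<\kappa$ and $Y>0$. For large $n$ and any integer $m\in[\eta n,n]$, put
$$d=\lfloor\kappa'm\rfloor-\lceil\sqrt n\rceil,\qquad \gamma=3\sqrt n/d,\qquad \omega=\omega_{n-m}(p).$$
For every $|\xi|\le Y/d$, some $\theta\in\Theta_d$ satisfies
$$|\theta-z-\xi|\le\gamma|\xi|+\omega/d .$$

*Proof.* Complementing all words and exchanging $U$ and $V$ replaces $\Phi(\zeta)$ by $-\Phi(-\zeta)$. Both $\kappa$ and $\omega$ are invariant under $p\mapsto1-p$. So we may assume $z\le0$.

Put $g=\lfloor\kappa'm\rfloor$, $k=\max\{g+1,\lceil m/2\rceil\}$ and $j=k-g$. For large $n$ we have $1\le j<k<m$, and hence $\binom mj\ge m$.

Define $Q=m\exp(-d\xi-gz)$. We have $\ln\binom mk=m\bar H(\kappa')+o(m)$ and $\bar H(\kappa')>\kappa'|z|$. Therefore, uniformly in $m$ and $\xi$, for large $n$,
$$3\le Q\le\tbinom mk-2 .$$
Let $N$ be an integer nearest to $Q$. Choose $f\in\mathcal B_{n-m}$ with $|N+f(p)-Q|\le\omega$, and let $\phi$ represent $f$.

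Build $U$ from $N+1$ distinct prefixes of length $m$ and weight $k$:

- after $N-1$ of them, accept every suffix;
- after one more, accept the suffixes with $\phi=1$;
- after the last, accept the suffixes with $\phi\ne-1$.

Build $V$ from $m$ prefixes of length $m$ and weight $j$, accepting every suffix. Then
$$\Phi(\zeta)=g\zeta+\ln\frac{N+f(\sigma(\zeta))}{m}.$$

The derivative of $f(\sigma(\zeta))$ is the covariance between $\phi$ and the weight of the suffix. By Cauchy–Schwarz, its absolute value is at most $\sqrt n/2$. Since $N+f\ge2$, it follows that
$$d\le\Phi'\le d+3\sqrt n\quad\text{on }\mathbb R.$$
So the probe is $d$-steep. Our choice of $Q$ also gives $|\Phi(z)+d\xi|\le\omega$.

By the mean value theorem, the threshold satisfies $\theta-z=-\Phi(z)/\Phi'(\zeta)$ for some $\zeta$. The last two estimates give the claim. ∎

*Proof of Theorem 3.2.* For each threshold $\theta$, the number $\sigma(\theta)$ is a root of a nonzero polynomial $u-v\in\mathcal B_n$. Hence $|\Theta_d|\le n|\mathcal B_n|$. By (4), each bisection uses $\mathcal O(n^2)$ queries.

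Suppose that $\pi$ is $\delta$-bounded on a $d$-steep probe with threshold $\theta$. By (2), answer $a$ implies $z\ge\theta-L/d$, and answer $b$ implies $z\le\theta+L/d$. So if $\pi$ is $\delta$-bounded on all queried probes, then $z\in I_d$ for every $d$, and the transition is certified.

From now on, assume only that the transition is certified. Then $p\in I$, so $|\hat p-p|\le R$.

**Part (a).** Let $U$ and $V$ be the weight classes $k$ and $k-1$, for $1\le k\le n$. This probe is $1$-steep, and its threshold satisfies $\sigma(\theta)=k/(n+1)$. The two thresholds defining $I_1$ therefore correspond to probabilities in one grid cell $[y_0,y_1]$ of length $1/(n+1)$.

Write $h=\frac1{2(n+1)}$, $c=\frac\delta{1-\delta}<1$, $\bar y=(y_0+y_1)/2$ and $\mathrm v(y)=y(1-y)$. Shifting the log odds of $y$ by $\pm L$ moves $y$ by at most $c\,\mathrm v(y)$. Hence
$$I\subseteq[\,y_0-c\,\mathrm v(y_0),\ y_1+c\,\mathrm v(y_1)\,].$$
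Concavity of $\mathrm v$ gives $R\le h+c\,\mathrm v(\bar y)$. Since $p\in I$ and $\mathrm v$ is $1$-Lipschitz,
$$\mathrm v(\bar y)\le pq+|p-\bar y|\le pq+h+c\big(\mathrm v(\bar y)+h\big).$$
Solving for $\mathrm v(\bar y)$ and substituting yields
$$R\le\frac{(1+c^2)h+c\,pq}{1-c}\le\frac{h+\delta\,pq}{1-2\delta}.$$
This is the right side of (1).

**Part (b).** Put $L_0=\ln\frac1{1-\delta_0}$. Apply Lemma D.1 with $\kappa'=\kappa/(1+\eta/2)$ and $Y=2L_0+1$. For large $n$ we have $\gamma\le\frac14$. Also $0<\omega\le\frac12$. Set
$$\varepsilon=2(\gamma L+\omega)/d.$$

Let $\theta^-<\theta^+$ be the adjacent, possibly infinite, thresholds that define $I_d$. Since $z\in I_d$, the interval $[\theta^-,\theta^+]$ contains a point within $L/d$ of $z$.

Suppose that $\theta^+-\theta^->2\varepsilon$. Then this interval contains $[z+\xi-\varepsilon,\ z+\xi+\varepsilon]$ for some $\xi$ with $|\xi|\le L/d+\varepsilon\le Y/d$. Lemma D.1 gives a threshold whose distance from $z+\xi$ is at most
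$$\gamma(L/d+\varepsilon)+\omega/d\le\tfrac34\varepsilon .$$
This contradicts adjacency. Therefore
$$\tfrac12|I_d|\le\big((1+2\gamma)L+2\omega\big)/d .$$

The interval $I_d$ contains $z$ and has length $\mathcal O(1/n)$. So $\sigma'=pq\,(1+\mathcal O(1/n))$ throughout it. Finally, $\gamma\to0$ and $d=(1-o(1))\kappa'm$, uniformly in $m$. For large $n$ we obtain
$$R\le(1+\eta)\frac{pqL}{\kappa m}+\omega .$$

**Part (c).** Use $L\le\delta/(1-\delta_0)$ and Proposition 3.1. For almost every $p$, take $m=\lceil\eta n\rceil$, and note that $(1-\eta)^2/2>\frac12-\eta$. For arbitrary $p$, take $m=\lceil n/2\rceil$. ∎

## E. Proofs of Theorem 3.3 and Corollary 3.4

The next lemma shows that a probe cannot be much steeper than $\kappa n$ where its two branches are comparable.

**Lemma E.1.** Fix $p$, $\kappa''>\kappa$ and $L_0<\infty$. For large $n$, every $n$-trial probe satisfies
$$|\zeta-z|\le n^{-1/2}\ \text{ and }\ |\Phi(\zeta)|\le L_0\quad\Longrightarrow\quad|\Phi'(\zeta)|\le\kappa''n .$$

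*Proof.* Let $u_k$ and $v_k$ count the words of weight $k$ in $U$ and $V$. Then
$$\Phi(\zeta)=\ln\sum_ku_ke^{k\zeta}-\ln\sum_kv_ke^{k\zeta}.$$
Thus $\Phi'=\mu_U-\mu_V$, where $\mu_U$ is the mean of $k$ under the distribution proportional to $u_ke^{k\zeta}$, and similarly for $\mu_V$. In particular $|\Phi'|\le n$, which settles the case $\kappa''\ge1$.

Otherwise $\kappa<1$, so $z\neq0$. By symmetry assume $z<0$. Then $\zeta<0$ for large $n$. Fix $\kappa_1\in(\kappa,\kappa'')$, and let $j$ be the least weight occurring in $V$. We have
$$\mu_V\ge j,\qquad \sum_ku_ke^{k\zeta}\ge e^{-L_0}e^{j\zeta}.$$
For $k\ge j+\kappa_1n$, we have $u_k\le\binom nk\le e^{n\bar H(\kappa_1)}$. The total mass of these $k$ under the distribution for $U$ is therefore at most
$$(n+1)\,e^{L_0}\exp\!\big(n\bar H(\kappa_1)-n\kappa_1|\zeta|\big).$$
This is exponentially small, because $\bar H(\kappa_1)<\kappa_1|z|$. Hence $\mu_U\le j+\kappa_1n+1$, and $\Phi'(\zeta)\le\kappa''n$ for large $n$. Exchanging $U$ and $V$ gives the bound on $-\Phi'(\zeta)$. ∎

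*Proof of Theorem 3.3.* For $x\in(0,1)$, let $\pi_x$ answer $a$ if $u(x)\ge v(x)$ and $b$ otherwise, and then follow the return policy. The same return policy works in every $\mathcal M_{p'}$.

**Part (a).** The case $L=0$ is immediate. Otherwise put
$$\kappa''=\frac{\kappa}{1-\eta/2},\qquad t=\frac L{\kappa''n},\qquad p'=\sigma(z+2t),$$
and use the agent $\pi_{\sigma(z+t)}$.

Suppose that it answers $a$, so that $\Phi(z+t)\ge0$. Assume that $\Phi<-L$ somewhere in $[z,z+2t]$. Then there is a subinterval of length less than $t$ on which $\Phi$ passes between $0$ and $-L$ while remaining in $[-L,0]$. The mean value theorem gives a point of this subinterval with $|\Phi'|>L/t=\kappa''n$. This contradicts Lemma E.1, applied with $L_0=\ln\frac1{1-\delta_0}$.

So (2) holds at both $z$ and $z+2t$. The answer $b$ is symmetric. Finally, $(p'-p)/2=(1+\mathcal O(1/n))\,pq\,t$, which is at least $(1-\eta)pqL/(\kappa n)$ for large $n$.

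**Part (b).** Put $r=e^{-n^2/2-2n}$. By (4), the set of points within $2r$ of a root of a nonzero member of $\mathcal B_n$ has measure at most $12n(3/e^2)^n$. These measures are summable.

For almost every $p$ and all large $n$, there is therefore no such root in $[p,p+2r]$. Every difference $u-v$ has the same sign at $p$ and at $p'=p+2r$. So $\pi_p$ is optimal on all $n$-trial probes in both environments.

**Part (c).** For $f\in\mathcal B_n$, either $f(p)=0$ or $|f(p)|\ge D^{-n}$. The Bernstein coefficients of $f$ lie in $[-1,1]$, so $|f'|\le2n$ on $[0,1]$.

Take $p'=p+D^{-n}/(4n)$. If $u(p)\ne v(p)$, then $u-v$ has the same sign at $p$ and $p'$. If $u(p)=v(p)$, both answers are optimal at $p$. So $\pi_{p'}$ is optimal on all $n$-trial probes in both environments. ∎

*Proof of Corollary 3.4.* For an agent from Theorem 3.3, a valid procedure must return an interval containing both $p$ and $p'$. Hence $R_n^*\ge r$. Algorithm 1, with its last step omitted, is valid and so gives upper bounds on $R_n^*$.

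The first formula follows from Theorem 3.2(c) and Theorem 3.3(a,b), since $\eta$ is arbitrary.

For the second formula, take $m=\lfloor(1-\eta)n\rfloor$ in Theorem 3.2(b). By Proposition 3.1, the term $\omega_{n-m}(p)$ is at most $e^{-\eta^2n^2/3}$ for almost every $p$ and large $n$. It is at most $\max\{p,q\}^{\eta n}$ for every $p$. Under the respective hypotheses on $\delta_n$, it is therefore $o(\delta_n/n)$. Letting $\eta\to0$ matches Theorem 3.3(a). ∎

## References

- Cifuentes, S. (2026). General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146.
- Goyal, K. and Yadav, S. (2026). From goal competence to predictive world models in POMDPs. arXiv:2612.45693.
- Grayson, D. R. (1984). Reduction theory using semistability. *Commentarii Mathematici Helvetici* 59.
- Güntürk, C. S. and Li, W. (2023). Uniform approximation by polynomials with integer coefficients via the Bernstein lattice. arXiv:2311.10901.
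- Kleinbock, D. Y. and Margulis, G. A. (1998). Flows on homogeneous spaces and Diophantine approximation on manifolds. *Annals of Mathematics* 148.
- Lu, Y., Wu, Y., Lu, X. and Li, T. (2026). World models in pieces: Structural certification for general agents. ICML. arXiv:2606.24842.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15.
- Nayebi, A. (2026). What capable agents must know: Selection theorems for robust decision-making under uncertainty. arXiv:2603.02491.
- Richens, J., Abel, D., Bellot, A. and Everitt, T. (2025). General agents contain world models. ICML. arXiv:2506.01622.
- Sprindžuk, V. G. (1969). *Mahler's Problem in Metric Number Theory*. American Mathematical Society.
- Stuhler, U. (1976). Eine Bemerkung zur Reduktionstheorie quadratischer Formen. *Archiv der Mathematik* 27.
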